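# Adequacy of Clutch-DP by Following One Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clutch-DP is a higher-order separation logic, due to Haselwarter et al., in which privacy budgets are resources. Its adequacy theorem turns a proof in the logic into an $(\varepsilon,\delta)$-approximate coupling of two programs, and hence into a guarantee of differential privacy. The original proof constructs this coupling by composing couplings over all branches of the execution.

We give a simpler proof that composes no couplings. If the conclusion fails, then one numerical inequality fails after finitely many steps. An elementary lemma shows that each coupling in the program proof passes this failure on to some pair of successors. Following that pair leads to a contradiction along a single trace.

The argument covers the full theorem for the original model, with misprints in one rule and one quantifier corrected as described in §3.2. It uses classical reasoning and the standard soundness theorem of Iris. It has not been mechanized.

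## 1 Introduction

Libraries for differential privacy (DP) combine random sampling with closures and private mutable state. Haselwarter et al. [10] introduced Clutch-DP to verify such code. Their logic is built on Iris [12] and represents the privacy parameters $\varepsilon$ and $\delta$ as credits that a proof can split, store and spend. Every privacy guarantee obtained in the logic rests on its *adequacy theorem*, which relates credits to the probabilities of program outputs. This paper is about the proof of that theorem.

### 1.1 The Challenges of Proving Adequacy

The proof in [10, §5 and App. A] shows by induction on $n$ that the first $n$ steps of one program are coupled with the complete execution of the other, and then takes a limit. This approach has two costs.

First, it needs a theory of couplings. The induction uses return, bind and monotonicity laws, as well as a *choice composition* theorem for budgets that depend on the sampled value. Couplings must also be carried through erasable state updates and through the limit.

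Second, a composition theorem needs a coupling for *every* related pair of successors. The logic supplies each of them only underneath update and later modalities. To collect them, one needs an exchange of the form

$$
\forall x.\ \mathcal M\,\ulcorner\varphi(x)\urcorner\ \vdash\ \mathcal M\,\ulcorner\forall x.\ \varphi(x)\urcorner, \tag{1}
$$

where $\mathcal M$ is a stack of modalities and $\ulcorner\varphi\urcorner$ is a pure assertion. This does not follow from the ordinary rules for updates. The usual justification is a further group of Iris laws about *plain* propositions, which are unavailable for updates with later credits [16].

### 1.2 Following One Counterexample

We argue in the opposite direction. If the coupling does not exist, two test functions witness this, and they already do so after $n$ steps of the left-hand program. We fix the tests and $n$ before entering the logic. What remains is a strict inequality between two numbers, which we call a *violation*.

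Whenever the program proof offers a coupling, some related pair of successors is again a violation, for the budget that remains. We continue with that pair and discard the others. After at most $n$ steps the left-hand program is a value, and the postcondition contradicts the violation. The universal quantifier over successors is only ever instantiated, so (1) is never needed.

**Contributions.**

1. A complete proof of the adequacy theorem for the model recalled in §3. It assumes neither termination nor $\delta=0$, and it covers higher-order state, presampling and choice couplings. No lemma of [10] is assumed.
2. A single fact about couplings, proved in a few lines from their definition (Lemma 4.1), that replaces all the coupling laws above. Choice composition follows from it, but adequacy does not need that step.

**Outline.** §2 fixes notation. §3 recalls the model and states the theorem, and §4 proves it. §5 compares the argument with earlier work, and §6 concludes.

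## 2 Probability and Programming Language Preliminaries

### 2.1 Probability Theory

A *distribution* on a countable set $A$ is a map $\mu:A\to[0,1]$ of total mass at most $1$. We write $\mathbb E_\mu[f]=\sum_a\mu(a)f(a)$. The point mass at $a$ is $\mathsf{ret}\,a$, and $(\mu\gg\!\!=k)(b)=\sum_a\mu(a)\,k(a)(b)$. For a relation $R\subseteq A\times B$ and a set $A'\subseteq A$, we write $R[A']$ for the image of $A'$ under $R$. All budget parameters in this paper are nonnegative reals.

**Definition 2.1** ([4, 15], in the form used in [10]). We write $\mu\lesssim_{\varepsilon,\delta}\nu:R$, and speak of an *approximate coupling*, if

$$
\mathbb E_\mu[f]\le\exp(\varepsilon)\,\mathbb E_\nu[g]+\delta
$$

for all $f:A\to[0,1]$ and $g:B\to[0,1]$ such that $f(a)\le g(b)$ whenever $(a,b)\in R$.

### 2.2 Operational Semantics

The syntax of the language plays no role. We need only countable sets $\mathit{Val}\subseteq\mathit{Expr}$ and $\mathit{State}$, and a map $\mathsf{step}$ from configurations $\rho\in\mathit{Cfg}=\mathit{Expr}\times\mathit{State}$ to distributions on configurations. States may contain heaps and presampling tapes.

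For values $v$ and non-values $e$, put

$$
\mathsf{exec}_n(v,\sigma)=\mathsf{ret}\,v,\qquad
\mathsf{exec}_0(e,\sigma)=0,\qquad
\mathsf{exec}_{n+1}(e,\sigma)=\mathsf{step}(e,\sigma)\gg\!\!=\mathsf{exec}_n .
$$

These distributions increase pointwise with $n$, and their limit is $\mathsf{exec}$. A program $f$ is *$(\varepsilon,\delta)$-DP* if

$$
\Pr_{\mathsf{exec}(f\,x,\sigma)}[\varphi]\le\exp(\varepsilon)\Pr_{\mathsf{exec}(f\,y,\sigma)}[\varphi]+\delta
$$

for all adjacent inputs $x,y$, all states $\sigma$ and all $\varphi\subseteq\mathit{Val}$.

The model inherits two more notions from Approxis [11].

- *Partial execution.* We set $\mathsf{pexec}_k(\rho)=\mathsf{ret}\,\rho$ if $k=0$ or the expression of $\rho$ is a value. Otherwise $\mathsf{pexec}_k(\rho)=\mathsf{step}(\rho)\gg\!\!=\mathsf{pexec}_{k-1}$.
- *Erasability.* A distribution $\mu$ on states is *erasable for $\sigma$* if $\mu\gg\!\!=\lambda\tau.\,\mathsf{exec}_n(e,\tau)$ equals $\mathsf{exec}_n(e,\sigma)$ for all $e$ and $n$.

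We call $\nu$ an *advance* of $(e',\sigma')$ if $\nu=\mu'\gg\!\!=\lambda\tau.\,\mathsf{pexec}_k(e',\tau)$ for some $k$ and some $\mu'$ that is erasable for $\sigma'$.

## 3 Program Logic

### 3.1 The Base Logic

We write $\Rrightarrow_{E_1,E_2}P$ for the fancy update modality of Iris, and $\Rrightarrow P$ when both masks are empty. We use the following standard rules [12].

- Updates are monotone and admit framing. They satisfy $P\vdash{\Rrightarrow_{E,E}}P$ and ${\Rrightarrow_{E_1,E_2}}{\Rrightarrow_{E_2,E_3}}P\vdash{\Rrightarrow_{E_1,E_3}}P$. We refer to the combined use of these rules as *running* an update.
- The later modality $\triangleright$ is monotone.
- A least fixed point entails every predicate that is closed under its defining rules.

We also use the soundness theorem of Iris in the following form.

**Fact 3.1** ([12, 16]). *Let $D_0=\mathsf{False}$ and $D_{n+1}={\Rrightarrow}\triangleright{\Rrightarrow}D_n$. There is no $n$ for which ${\Rrightarrow_{\top,\emptyset}}D_n$ is provable for every choice of the ghost names that implement invariants.*

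This is the lemma `step_fupdN_soundness_gen` of the Iris library, applied to $\mathsf{False}$. It involves no programs and no probabilities.

### 3.2 The Model

We now recall the definitions of [10, App. A.2].

**Resources.** A *snapshot* $c=(\sigma,\rho',\varepsilon,\delta)$ consists of the left-hand state, the right-hand configuration and the budget. The state interpretation $S(c)$ owns the authoritative ghost copy of each component. The assertion $\mathsf{spec}(e')$ is the exclusive fragment for the right-hand expression. The credits $\mathsf{cred}^\times(\varepsilon)$ and $\mathsf{cred}^+(\delta)$ are the fragments for the budget. An amount $\delta$ of additive credit is valid exactly when $\delta<1$.

The allocation and agreement rules for authoritative ghost state give the only two properties we need.

- **(G1)** If $\delta<1$, an update allocates ghost names for which $S(\sigma,(e',\sigma'),\varepsilon,\delta)*\mathsf{spec}(e')*\mathsf{cred}^\times(\varepsilon)*\mathsf{cred}^+(\delta)$ holds.
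- **(G2)** $S(\sigma,(e',\sigma'),\varepsilon,\delta)*\mathsf{spec}(e'')\vdash\ulcorner e'=e''\urcorner$.

**The specification coupling modality.** Let $c=(\sigma,\rho',\varepsilon,\delta)$. The assertion $\mathsf{specCoupl}\ c\ Z$ is the least fixed point of two rules.

- **(ret)** It follows from $Z(c)$.
- **(bind)** Let $\mu$ be erasable for $\sigma$ and let $\nu$ be an advance of $\rho'$. Suppose that $\mu\lesssim_{\varepsilon_1,\delta_1}\nu:R$, that $\varepsilon_1+\varepsilon_1'\le\varepsilon$ and that $\delta_1+\delta_1'\le\delta$. Then it follows from
$$
\forall(\tau,\rho'')\in R.\ {\Rrightarrow}\,\mathsf{specCoupl}\ (\tau,\rho'',\varepsilon_1',\delta_1')\ Z .
$$

**The program coupling modality.** The assertion $\mathsf{progCoupl}\ e\ c\ Z$ states that $(e,\sigma)$ is reducible and that certain data exist. These are an advance $\nu$ of $\rho'$, a partition $\mathit{Cfg}=A_1\uplus A_2$, relations $R_i$, and budgets $\varepsilon_i,\delta_i,\varepsilon_i',\delta_i'$ for $i=1,2$. They must satisfy the pure conditions

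$$
\begin{gathered}
\mathsf{step}(e,\sigma)\lesssim_{\varepsilon_i,\delta_i}\nu:R_i,\qquad R_1[A_1]\cap R_2[A_2]=\emptyset,\\
\varepsilon_i+\varepsilon_i'\le\varepsilon,\qquad \delta_1+\delta_2+\max(\delta_1',\delta_2')\le\delta,
\end{gathered}\tag{2}
$$

together with the assertion

$$
\forall e_2,\tau,\rho''.\ \mathop{\Large *}_{i=1,2}\Big(\ulcorner(e_2,\tau)\in A_i\wedge((e_2,\tau),\rho'')\in R_i\urcorner\mathrel{-\!\!*}{\Rrightarrow}\,Z\big(e_2,(\tau,\rho'',\varepsilon_i',\delta_i')\big)\Big).\tag{3}
$$

**Weakest preconditions and quadruples.** The weakest precondition, at mask $\top$, is the guarded fixed point

$$
\begin{aligned}
\mathsf{wp}\ e\ \{Q\}\triangleq{}&\forall c.\ S(c)\mathrel{-\!\!*}{\Rrightarrow_{\top,\emptyset}}\ \mathsf{specCoupl}\ c\ \big\{c_1.\\
&\quad\big(\ulcorner e\in\mathit{Val}\urcorner*{\Rrightarrow_{\emptyset,\top}}(S(c_1)*Q(e))\big)\ \vee\\
&\quad\big(\ulcorner e\notin\mathit{Val}\urcorner*\mathsf{progCoupl}\ e\ c_1\ \{e_2,c_2.\\
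&\qquad\triangleright\,\mathsf{specCoupl}\ c_2\ \{c_3.\ {\Rrightarrow_{\emptyset,\top}}(S(c_3)*\mathsf{wp}\ e_2\ \{Q\})\}\}\big)\big\}.
\end{aligned}
$$

With $K$ ranging over evaluation contexts, the Hoare quadruple $\{P\}\ e\precsim e'\ \{Q\}$ is

$$
\Box\Big(P\mathrel{-\!\!*}\forall K.\ \mathsf{spec}(K[e'])\mathrel{-\!\!*}\mathsf{wp}\ e\ \{v.\ \exists v'.\ \mathsf{spec}(K[v'])*Q(v,v')\}\Big).
$$

**Misprints in the source.** The conditions (2) are those of the choice composition theorem of [10, §5], which the program coupling modality is said to incorporate. The rule displayed in [10, App. A.2] differs from them in three ways.

- It prints $\varepsilon_1+\varepsilon_2\le\varepsilon$ and $\varepsilon_1'+\varepsilon_2'\le\varepsilon$. Read literally, this allows $\varepsilon_1=\varepsilon_1'=\varepsilon$, so a proof could spend its whole budget and also keep it.
- It omits disjointness. One could then couple two fair coins by equality when the left one shows heads, and by inequality otherwise. This would "prove" that the right one always shows heads.
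- It prints a plus sign in place of the comma inside $\max$.

The same appendix prints $\exists K$ in the quadruple. We read this as $\forall K$, as the bind rule of the logic requires. The quadruple is used only in Corollary 3.3.

### 3.3 The Adequacy Theorem

As usual, "provable" means provable for every choice of ghost names.

**Theorem 3.2** (Adequacy [10, App. A.3]). *Let $\Psi\subseteq\mathit{Val}\times\mathit{Val}$ and $Q_\Psi(v)\triangleq\exists v'.\ \mathsf{spec}(v')*\ulcorner\Psi(v,v')\urcorner$. Suppose that*

$$
\mathsf{spec}(e')*\mathsf{cred}^\times(\varepsilon)*\mathsf{cred}^+(\delta)\mathrel{-\!\!*}\mathsf{wp}\ e\ \{Q_\Psi\}
$$

*is provable. Then $\mathsf{exec}(e,\sigma)\lesssim_{\varepsilon,\delta}\mathsf{exec}(e',\sigma'):\Psi$ for all states $\sigma,\sigma'$.*

The proof occupies §4. The forms of the theorem given in the body of [10] follow at once.

**Corollary 3.3** (Soundness [10, §3 and §5]).

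1. *Suppose that $\Phi(w,w')$ holds and that $\{\ulcorner\Phi(w,w')\urcorner*\mathsf{cred}^\times(\varepsilon)*\mathsf{cred}^+(\delta)\}\ f\,w\precsim f'\,w'\ \{\Psi\}$ is provable. Then $\mathsf{exec}(f\,w,\sigma)\lesssim_{\varepsilon,\delta}\mathsf{exec}(f'\,w',\sigma'):\Psi$ for all $\sigma,\sigma'$.*
2. *If this quadruple is provable for all $w,w'$ when $f'=f$, $\Phi$ is adjacency and $\Psi$ is equality, then $f$ is $(\varepsilon,\delta)$-DP.*

*Proof.* For (1), instantiate $K$ with the empty context and apply Theorem 3.2. For (2), take both tests in Definition 2.1 to be the indicator function of $\varphi$. ∎

## 4 Soundness: Following a Violation

### 4.1 Descent Through a Coupling

The following lemma is the only place where we use the couplings that occur in a program proof.

**Lemma 4.1** (Descent). *Let $\mu$ and $\nu$ be distributions on $A$ and $B$, and let $(A_i)_{i\in I}$ be a finite partition of $A$. Suppose that*

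- *$\mu\lesssim_{\varepsilon_i,\delta_i}\nu:R_i$ for each $i$;*
- *the sets $B_i=R_i[A_i]$ are pairwise disjoint;*
- *$\varepsilon_i+\varepsilon_i'\le\varepsilon$ for each $i$, and $\sum_i\delta_i+\delta'\le\delta$.*

*If $u:A\to[0,1]$ and $w:B\to[0,1]$ satisfy $\mathbb E_\mu[u]>\exp(\varepsilon)\,\mathbb E_\nu[w]+\delta$, then there are $i\in I$ and $(a,b)\in R_i$ with $a\in A_i$ and*

$$
u(a)>\exp(\varepsilon_i')\,w(b)+\delta'.
$$

*Proof.* Suppose there are none. Define the $[0,1]$-valued functions

$$
f_i=\mathbf 1_{A_i}\cdot\max(u-\delta',0),\qquad g_i=\mathbf 1_{B_i}\cdot\min(\exp(\varepsilon_i')\,w,1).
$$

Let $(a,b)\in R_i$. If $a\notin A_i$, then $f_i(a)=0$. If $a\in A_i$, then $b\in B_i$, and $f_i(a)$ is at most $1$ and at most $\exp(\varepsilon_i')w(b)$. In both cases $f_i(a)\le g_i(b)$, so the $i$-th coupling applies to $f_i$ and $g_i$.

We have $u\le\delta'+\sum_if_i$, and $\mu$ has mass at most $1$. Therefore

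$$
\mathbb E_\mu[u]\ \le\ \delta'+\sum_i\big(\exp(\varepsilon_i)\,\mathbb E_\nu[g_i]+\delta_i\big)\ \le\ \delta+\exp(\varepsilon)\sum_i\mathbb E_\nu[\mathbf 1_{B_i}w]\ \le\ \delta+\exp(\varepsilon)\,\mathbb E_\nu[w],
$$

where the last step uses disjointness. This contradicts the hypothesis. ∎

### 4.2 Violations

Fix $F,G:\mathit{Val}\to[0,1]$ such that $F(v)\le G(v')$ whenever $\Psi(v,v')$. Define $[0,1]$-valued functions on configurations by

$$
L_n(\rho)=\mathbb E_{\mathsf{exec}_n(\rho)}[F],\qquad M(\rho')=\mathbb E_{\mathsf{exec}(\rho')}[G].
$$

For $c=(\sigma,\rho',\varepsilon,\delta)$, we say that $(e,c)$ is an *$n$-violation*, written $V_n(e,c)$, if

$$
L_n(e,\sigma)>\exp(\varepsilon)\,M(\rho')+\delta .
$$

Every move allowed by the model expresses $L_n$ and $M$ as averages over successors.

**Lemma 4.2.**

- (a) *For a value $v$, we have $L_n(v,\sigma)=F(v)$ and $M(v,\sigma)=G(v)$. For a non-value $e$, we have $L_0(e,\sigma)=0$ and $L_{n+1}(e,\sigma)=\mathbb E_{\mathsf{step}(e,\sigma)}[L_n]$.*
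- (b) *If $\mu$ is erasable for $\sigma$, then $L_n(e,\sigma)=\mathbb E_\mu[L_n(e,\cdot)]$.*
- (c) *If $\nu$ is an advance of $\rho'$, then $M(\rho')=\mathbb E_\nu[M]$.*

*Proof.* Parts (a) and (b) follow by taking expectations in the definitions of §2.2.

For (c), apply (a) and (b) with $G$ in place of $F$, and let $n\to\infty$ by monotone convergence. Part (a) gives $M(\rho)=\mathbb E_{\mathsf{step}(\rho)}[M]$ at non-values. Induction on $k$ then gives $M(\rho)=\mathbb E_{\mathsf{pexec}_k(\rho)}[M]$ for all $\rho$. Part (b) gives $M(e',\sigma')=\mathbb E_{\mu'}[M(e',\cdot)]$ whenever $\mu'$ is erasable for $\sigma'$. Substituting the first identity into the second proves (c). ∎

### 4.3 Eliminating the Modalities

In the presence of a violation, each coupling modality behaves like an existential quantifier.

**Lemma 4.3.** *For all $Z$:*

- (a) *If $V_n(e,c)$, then $\mathsf{specCoupl}\ c\ Z\vdash{\Rrightarrow}\,\exists c_1.\ \ulcorner V_n(e,c_1)\urcorner*Z(c_1)$.*
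- (b) *If $V_{n+1}(e,c)$ and $e\notin\mathit{Val}$, then $\mathsf{progCoupl}\ e\ c\ Z\vdash{\Rrightarrow}\,\exists e_2,c_2.\ \ulcorner V_n(e_2,c_2)\urcorner*Z(e_2,c_2)$.*

*Proof.* Write $c=(\sigma,\rho',\varepsilon,\delta)$.

(a) Fix $n$ and $e$. Let $T$ be the right-hand side of the entailment, which does not depend on $c$. By fixed point induction, it suffices to show that $X(c)\triangleq\ulcorner V_n(e,c)\urcorner\mathrel{-\!\!*}T$ is closed under the two rules. For (ret), take $c_1=c$.

For (bind), assume $V_n(e,c)$. By Lemma 4.2(b) and (c), this says that

$$
\mathbb E_\mu[L_n(e,\cdot)]>\exp(\varepsilon)\,\mathbb E_\nu[M]+\delta .
$$

Lemma 4.1, with a single block and $\delta'=\delta_1'$, gives $(\tau,\rho'')\in R$ such that $V_n(e,\hat c)$ holds for $\hat c=(\tau,\rho'',\varepsilon_1',\delta_1')$. The inductive premise at this pair is ${\Rrightarrow}X(\hat c)$. It yields ${\Rrightarrow}T$, and hence $T$.

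(b) Open the existential quantifiers of $\mathsf{progCoupl}$. By Lemma 4.2(a) and (c), the violation says that

$$
\mathbb E_{\mathsf{step}(e,\sigma)}[L_n]>\exp(\varepsilon)\,\mathbb E_\nu[M]+\delta .
$$

By (2), Lemma 4.1 applies with two blocks and $\delta'=\max(\delta_1',\delta_2')$. It gives $i$ and $((e_2,\tau),\rho'')\in R_i$ with $(e_2,\tau)\in A_i$ and

$$
L_n(e_2,\tau)>\exp(\varepsilon_i')\,M(\rho'')+\delta'.
$$

Since $\delta'\ge\delta_i'$, we have $V_n(e_2,c_2)$ for $c_2=(\tau,\rho'',\varepsilon_i',\delta_i')$. Instantiate (3) at this pair and use its $i$-th conjunct. ∎

In both parts, the hypotheses of Lemma 4.1 are pure assertions. Its classical proof therefore takes place in the meta-logic, and its witness enters Iris by the rule $\ulcorner\exists x.\,\varphi(x)\urcorner\vdash\exists x.\,\ulcorner\varphi(x)\urcorner$.

### 4.4 Proof of the Adequacy Theorem

No probabilistic reasoning remains in the main induction.

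**Lemma 4.4.** *If $V_n(e,c)$, then $S(c)*\mathsf{wp}\ e\ \{Q_\Psi\}\vdash{\Rrightarrow_{\top,\emptyset}}D_n$.*

*Proof.* We use induction on $n$, for all $e$ and $c$. Unfold the weakest precondition, supply $S(c)$ and run the first update. The goal becomes ${\Rrightarrow}D_n$. By Lemma 4.3(a), we obtain a snapshot $c_1=(\sigma_1,(e_1',\sigma_1'),\varepsilon_1,\delta_1)$ with $V_n(e,c_1)$, together with one of the two disjuncts in the definition of $\mathsf{wp}$.

*Case 1: $e$ is a value.* Run the update to obtain $S(c_1)*\mathsf{spec}(v')$ for some $v'$ with $\Psi(e,v')$. By (G2), $e_1'=v'$. By Lemma 4.2(a), the violation now reads

$$
F(e)>\exp(\varepsilon_1)\,G(v')+\delta_1\ge G(v').
$$

This contradicts the choice of $F$ and $G$, so the goal follows.

*Case 2: $e$ is not a value.* Since $L_0(e,\sigma_1)=0$, the violation forces $n=m+1$ for some $m$. By Lemma 4.3(b), we obtain $e_2$ and $c_2$ with $V_m(e_2,c_2)$ and

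$$
\triangleright\,\mathsf{specCoupl}\ c_2\ \{c_3.\ {\Rrightarrow_{\emptyset,\top}}(S(c_3)*\mathsf{wp}\ e_2\ \{Q_\Psi\})\}.
$$

It suffices to prove $\triangleright{\Rrightarrow}D_m$, so we remove $\triangleright$ from both the hypothesis and the goal. Lemma 4.3(a) gives $c_3$ with $V_m(e_2,c_3)$ and ${\Rrightarrow_{\emptyset,\top}}(S(c_3)*\mathsf{wp}\ e_2\ \{Q_\Psi\})$. The induction hypothesis turns this into ${\Rrightarrow_{\emptyset,\top}}{\Rrightarrow_{\top,\emptyset}}D_m$, which entails ${\Rrightarrow}D_m$. ∎

*Proof of Theorem 3.2.* Suppose the coupling does not exist. By Definition 2.1, there are $F$ and $G$ as in §4.2 with

$$
\mathbb E_{\mathsf{exec}(e,\sigma)}[F]>\exp(\varepsilon)\,M(e',\sigma')+\delta .
$$

By monotone convergence, $V_n(e,c)$ holds for some $n$, where $c=(\sigma,(e',\sigma'),\varepsilon,\delta)$. In particular $\delta<L_n(e,\sigma)\le1$.

We may therefore use (G1) to allocate $S(c)$, $\mathsf{spec}(e')$ and the credits. The hypothesis of the theorem converts $\mathsf{spec}(e')$ and the credits into $\mathsf{wp}\ e\ \{Q_\Psi\}$. Lemma 4.4 then proves ${\Rrightarrow_{\top,\emptyset}}D_n$, contradicting Fact 3.1. ∎

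### 4.5 Two By-products

The choice composition theorem of [10, §5] was not used above. It is a direct consequence of the descent lemma.

**Corollary 4.5** (Choice composition). *Let $A=A_1\uplus A_2$ and $R_1[A_1]\cap R_2[A_2]=\emptyset$. For $i=1,2$, suppose that $\mu\lesssim_{\varepsilon_i,\delta_i}\nu:R_i$, and that $k(a)\lesssim_{\varepsilon_i',\delta_i'}k'(b):\Psi$ for all $(a,b)\in R_i$ with $a\in A_i$. Then $(\mu\gg\!\!=k)\lesssim_{\varepsilon,\delta}(\nu\gg\!\!=k'):\Psi$, where*

$$
\varepsilon=\max_i(\varepsilon_i+\varepsilon_i'),\qquad\delta=\delta_1+\delta_2+\max_i\delta_i'.
$$

*Proof.* Suppose that tests $F$ and $G$ refute the conclusion. Apply Lemma 4.1 with $u(a)=\mathbb E_{k(a)}[F]$, $w(b)=\mathbb E_{k'(b)}[G]$ and $\delta'=\max_i\delta_i'$. At the resulting pair $(a,b)$, the same tests refute the coupling of $k(a)$ with $k'(b)$. ∎

The facts in §3.1 also hold for the fancy update with later credits [16]. The proof of Theorem 3.2 therefore applies verbatim if the definitions of §3.2 use that update.

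## 5 Related Work

**Adequacy of probabilistic separation logics.** The theorem and the model are due to Haselwarter et al. [10], building on Clutch [9] and Approxis [11]. The table compares our argument with the proof described in [10], whose details are in its Rocq development.

| | Proof in [10] | This proof |
|---|---|---|
| Carried through the induction | a coupling, covering all tests | one strict inequality |
| Facts about couplings | return, bind, monotonicity, choice composition, limits | Lemma 4.1 |
| Successor pairs used per coupling | all related pairs | one |
| Quantifier over successors | collected under the modalities | instantiated |

Both proofs use induction on the number of steps and on the specification coupling modality, and both use monotone convergence. Lemma 4.1 is essentially the contrapositive of choice composition for fixed tests, and it carries the same analytic content. The saving comes from using it in this direction. No other coupling law is needed, and the work inside Iris reduces to the single-trace argument familiar from non-probabilistic adequacy [12].

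Lohse et al. [14] give a generic adequacy lemma for logics built on probabilistic resource algebras. It distributes resources over all execution paths. Their framework treats neither step-indexed resources nor presampling tapes, so it does not give Theorem 3.2. Crawford [6] studies how the loss of the laws for plain propositions under later credits complicates the adequacy proof of standard Iris.

**Couplings for DP.** Approximate liftings for privacy originate in apRHL [3], and the formulation with tests goes back to Sato [15]. Choice couplings are due to Albarghouthi and Hsu [1]. The truncation in Lemma 4.1 is the usual device for proving sequential composition of $(\varepsilon,\delta)$-DP; see Dwork and Roth [7, App. B].

**Following a counterexample.** Choosing a branch on which an expectation stays above a threshold is the method of conditional expectations [2, 8]. Passing from a distinguishing test to a distinguishable pair of successors is also how the spoiler plays in codensity games for bisimilarity [13]. Chatterjee et al. [5] use expectation-based witnesses to refute DP for concrete programs. We claim none of these ideas. Our contribution is their use inside a step-indexed logic to prove adequacy, for which we know no precedent.

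## 6 Conclusion and Future Work

The adequacy of Clutch-DP follows from one inequality about couplings and an induction along one trace. Because the model is unchanged, the proof rules and case studies of [10] carry over as they are.

A natural next step is to mechanize the argument. It would also be interesting to find descent lemmas for other divergences, since the main induction uses only Lemma 4.3 and the behavior of violations at values and at $n=0$.

## References

[1] A. Albarghouthi and J. Hsu. Synthesizing coupling proofs of differential privacy. *PACMPL* 2 (POPL), 2018.

[2] N. Alon and J. H. Spencer. *The Probabilistic Method.* Wiley, 4th edition, 2016.

[3] G. Barthe, B. Köpf, F. Olmedo, and S. Zanella Béguelin. Probabilistic relational reasoning for differential privacy. *POPL*, 2012.

[4] G. Barthe, N. Fong, M. Gaboardi, B. Grégoire, J. Hsu, and P.-Y. Strub. Advanced probabilistic couplings for differential privacy. *CCS*, 2016.

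[5] K. Chatterjee, E. Kafshdar Goharshady, and Đ. Žikelić. SuperDP: Differential privacy refutation via supermartingales. arXiv:2603.26215, 2026.

[6] F. M. Crawford. Adequacy with later credits in the Iris logic. Project report, Aarhus University, 2026.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

[8] P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A* 14, 1973.

[9] S. O. Gregersen, A. Aguirre, P. G. Haselwarter, J. Tassarotti, and L. Birkedal. Asynchronous probabilistic couplings in higher-order separation logic. *PACMPL* 8 (POPL), 2024.

[10] P. G. Haselwarter, A. Aguirre, S. O. Gregersen, K. H. Li, J. Tassarotti, and L. Birkedal. Modular verification of differential privacy in probabilistic higher-order separation logic. *PACMPL* 10 (PLDI), 2026. Extended version: arXiv:2604.12713.

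[11] P. G. Haselwarter, K. H. Li, A. Aguirre, S. O. Gregersen, J. Tassarotti, and L. Birkedal. Approximate relational reasoning for higher-order probabilistic programs. *PACMPL* 9 (POPL), 2025.

[12] R. Jung, R. Krebbers, J.-H. Jourdan, A. Bizjak, L. Birkedal, and D. Dreyer. Iris from the ground up. *Journal of Functional Programming* 28, 2018.

[13] Y. Komorida, S. Katsumata, N. Hu, B. Klin, and I. Hasuo. Codensity games for bisimilarity. *LICS*, 2019.

[14] J. Lohse, P. Liu, D. Dreyer, D. Garg, and E. D'Osualdo. Probabilistic resource algebras. arXiv:2612.44765.

[15] T. Sato. Approximate relational Hoare logic for continuous random samplings. *MFPS*, 2016.

[16] S. Spies, L. Gäher, J. Tassarotti, R. Jung, R. Krebbers, L. Birkedal, and D. Dreyer. Later credits: Resourceful reasoning for the later modality. *PACMPL* 6 (ICFP), 2022.
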